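\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\aut}{\operatorname{aut}}
\newcommand{\hgt}{\operatorname{ht}}

\title{An explicit formula for the moments of the squared unimodular random matrix and the order of their recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_N$ be an $N\times N$ matrix of independent uniform phases. Garza Vargas expressed the polynomial $Q_k(N)=\E\operatorname{Tr}(U_NU_N^*)^k$ through numbers of quotients of a colored cycle, for which no general formula was found. We give an explicit formula for $Q_k(N)$, valid for all $k$ and $N$, as a sum over quadruples of integer partitions. We deduce that, for each fixed $r$, the coefficient of $N^{k+1-r}$ is $\binom{2k}{k}$ times a rational function of $k$, and we find a denominator and the leading term of this function. We also prove that, for large $N$, every linear recurrence in $k$ with polynomial coefficients satisfied by $Q_k(N)$ has order at least $2^{N^{1/4}/4}$.
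\end{abstract}

\section{Introduction}

Let $U_N$ be the $N\times N$ random matrix whose entries are independent and uniform on the unit circle, and let $\rho_N=N^{-2}U_NU_N^*$ be the squared unimodular random matrix. With $\operatorname{tr}=N^{-1}\operatorname{Tr}$, the moments of its mean empirical spectral distribution are
\[
\E[\operatorname{tr}(\rho_N^k)]=N^{-2k-1}Q_k(N),\qquad
Q_k(N):=\E\operatorname{Tr}(U_NU_N^*)^k=\sum_{r\ge0}a_{k,r}N^{k+1-r}.
\]
Lakshminarayan, Pucha{\l}a and \.Zyczkowski \cite{LPZ} computed the first four moments. They conjectured that $a_{k,r}=(-1)^rf_{k-1,r}$, where $f_{k,r}=\frac1{k+1}\binom{2k+2}{k-r}\binom{k+r}{r}$ is the Borel triangle. Garza Vargas \cite{GV} disproved this by means of the identity
\begin{equation}\label{GV}
Q_k(N)=\sum_{j=1}^{k+1}\F(2k,j)\,(N)_j,\qquad (N)_j:=N(N-1)\cdots(N-j+1),
\end{equation}
whose expansion in powers of $N$ is the main theorem of \cite{GV}. The numbers $\F(2k,j)$ count certain quotients of a colored cycle, and can be described as follows. A term of the trace is a closed walk of length $2k$ in the complete bipartite graph on the rows and columns. Call the walk \emph{balanced} if it crosses every edge equally often in both directions. Then $\F(2k,j)$ is the number of partitions of the $2k$ positions into $j$ blocks that occur as the pattern of equal indices of a balanced walk. In \cite{GV} these numbers are found by computer for $k\le11$, and the existence of a general formula is doubted.

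Here we obtain a formula for $Q_k(N)$ in which nothing remains to be counted (Theorem \ref{main}). It is built from factorials and from the Taylor coefficients of the logarithm of a Bessel function. It can be evaluated in $e^{O(\sqrt k)}$ arithmetic operations, whereas the definition of $\F$ ranges over $e^{(2+o(1))k\log k}$ set partitions. We then show that, for every fixed $r$, the quotients $a_{k,r}/\binom{2k}k$ and $\F(2k,k+1-r)/\binom{2k}k$ are rational functions of $k$ (Theorem \ref{diag} and Corollary \ref{cor}). The degrees are explicit, so finitely many moments determine each function. For example, the first coefficient at which the conjecture fails is
\[
a_{k,2}=f_{k-1,2}+\frac{k(k-2)}{12}\binom{2k-2}{k-6}.
\]
In one precise sense, however, the doubt in \cite{GV} is justified. For large $N$, neither $Q_k(N)$ nor $\F(2k,N)$ satisfies a linear recurrence in $k$, with polynomial coefficients, of order less than $2^{N^{1/4}/4}$ (Theorem \ref{rec}).

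The closest exact results concern complex Gaussian entries. Their moments $G_k(N)$ were computed with hook Schur functions by Hanlon, Stanley and Stembridge \cite{HSS}, and were related to Hahn polynomials in \cite{CMOS}. Haagerup and Thorbj{\o}rnsen \cite{HT} showed that they satisfy a recurrence of order two. Hooks and Hahn polynomials also underlie our Section 2. For non-Gaussian entries, the correction of order $1/N$ to the moments of Wigner matrices is computed in \cite{EM}, and corrections for the Hermitian unimodular ensemble are studied in \cite{JSW}.

\section{The cumulant operator method}

The method consists of splitting off the Gaussian part of the entries, which is unitarily invariant and can be integrated exactly. Define $c_s$ and $\gamma$ by
\begin{equation}\label{cs}
\sum_{s\ge1}c_su^s=\log\sum_{s\ge0}\frac{u^s}{s!^2}
=u-\frac{u^2}4+\frac{u^3}9-\frac{11u^4}{192}+\cdots,\qquad
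\gamma(u)=\sum_{s\ge2}c_su^s .
\end{equation}
Let $Z=(z_{ij})$ be an $N\times N$ matrix of complex variables. Put $D_{ij}=\partial^2/\partial z_{ij}\partial\bar z_{ij}$ and $\Delta=\sum_{i,j}D_{ij}$. For a polynomial $f$ in the entries of $Z$ and their conjugates, set
\[
\E_0[f]:=\Big(\exp\Big(\sum_{i,j}\gamma(D_{ij})\Big)f\Big)(0).
\]
The functional $\E_0$ is not positive, but it factorizes over the entries. Moreover $\E_0[z_{ij}^a\bar z_{ij}^b]=0$ unless $a=b\neq1$, and $\E_0[|z_{ij}|^4]=4c_2=-1$.

Applying $\sum_sD_{ij}^s/s!^2$ to $z_{ij}^a\bar z_{ij}^b$ and evaluating at zero gives $\delta_{ab}$, which is the corresponding moment of a uniform phase. Hence we have the classical operator form of the cumulant expansion,
\begin{equation}\label{split}
\E[f(U_N)]=\E_0[e^{\Delta}f].
\end{equation}

We write $p_\nu$, $e_m$ and $h_m$ for the power sum, elementary and complete symmetric functions \cite[Chapter I]{Mac}. The Schur function of the hook $(a+1,1^b)$ is denoted by $s_{a|b}$, and is zero if $a<0$ or $b<0$. Unless an argument is shown, these functions are evaluated at the eigenvalues $x_1,\dots,x_N$ of $ZZ^*$. For $n\ge1$ and $0\le m\le n$ we have
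\begin{equation}\label{hooks}
p_n=\sum_{a+b=n-1}(-1)^bs_{a|b},\qquad e_mh_{n-m}=s_{n-m|m-1}+s_{n-m-1|m}.
\end{equation}
The next lemma comes from the well-known radial form of $\Delta$ (compare \cite{KO}).

\begin{lemma}\label{lap}
We have $\Delta s_{0|0}=N^2$ and, if $a+b\ge1$,
\[
\Delta s_{a|b}=(N+a)^2s_{a-1|b}+(N-b)^2s_{a|b-1}.
\]
\end{lemma}

\begin{proof}
Let $V=\prod_{i<j}(x_i-x_j)$ and $\partial_i=\partial/\partial x_i$. Lebesgue measure on matrices induces a multiple of $V^2dx$ on the eigenvalues. First order perturbation theory gives $\sum_{s,t}(\partial x_i/\partial z_{st})(\partial x_j/\partial\bar z_{st})=\delta_{ij}x_i$. Integrating by parts, we find for a symmetric polynomial $f$ that
\[
\Delta f=V^{-2}\sum_i\partial_i(x_iV^2\partial_if)=V^{-1}\sum_i\partial_ix_i\partial_i(Vf).
\]
The second equality holds because $\sum_i\partial_ix_i\partial_iV$ is antisymmetric of degree less than $\deg V$, and so vanishes. Now use $Vs_\nu=\det(x_i^{\nu_j+N-j})$ and $\partial_ix_i\partial_i\,x_i^l=l^2x_i^{l-1}$. This proves the claim for $b<N$. For $b\ge N$ both sides are zero.
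\end{proof}

For $0\le n\le k$ define the polynomials
\begin{align}
H_{k,n}(x)&:=\sum_{d=0}^{k-n}\frac{(k)_d^2}{d!}\binom{2k-d}{k+n}(x)_{k-n-d},\notag\\
T_{k,n}(x)&:=\sum_{d=0}^{k-n}\frac{(k)_d^2}{d!}\binom{2k-d}{k+n}\frac{(x)_{k-n-d+1}}{k-n-d+1}.\label{T}
\end{align}
Note that $T_{k,n}(x+1)-T_{k,n}(x)=H_{k,n}(x)$ and $T_{k,n}(0)=0$. The $H_{k,n}$ are Hahn polynomials up to normalization, and we need their two shift relations.

\begin{lemma}
For $0\le n<k$,
\begin{align}
H_{k,n}(x+1)-H_{k,n}(x)&=(k+n+1)H_{k,n+1}(x),\label{up}\\
(x+n+1)^2H_{k,n+1}(x)-x^2H_{k,n+1}(x-1)&=(k-n)H_{k,n}(x).\label{down}
\end{align}
\end{lemma}

\begin{proof}
The first relation follows from $(k-n-d)\binom{2k-d}{k+n}=(k+n+1)\binom{2k-d}{k+n+1}$. For the second, observe that
\[
(x+n+1)^2(x)_l-x^2(x-1)_l=(2n+2+l)(x)_{l+1}+(n+1+l)^2(x)_l.
\]
So the coefficient of $(x)_{k-n-d}$ on the left of \eqref{down} is $(k)_d^2/d!$ times
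\[
(k+n+1-d)\binom{2k-d}{k+n+1}+d\binom{2k-d+1}{k+n+1}.
\]
By Pascal's rule and the binomial identity above, this equals $(k-n)\binom{2k-d}{k+n}$.
\end{proof}

\begin{lemma}\label{hookexp}
Let $k\ge1$ and $G_k(x):=x^2H_{k,1}(x-1)/k$. Then $G_k=T_{k,0}$, and for all $N\ge1$,
\begin{equation}\label{hookformula}
Q_k(N)=G_k(N)+\sum_{n=2}^k\ \sum_{a+b=n-1}(-1)^bH_{k,n}(N-b-1)\,\E_0[s_{a|b}].
\end{equation}
\end{lemma}

\begin{proof}
We show by descending induction that, for $1\le n\le k$,
\[
\frac{\Delta^{k-n}p_k}{(k-n)!}=\sum_{a+b=n-1}(-1)^bH_{k,n}(N-b-1)s_{a|b}.
\]
The case $n=k$ is \eqref{hooks}. Apply $\Delta$ to the identity for $n+1$. By Lemma \ref{lap}, the coefficient of $(-1)^bs_{a|b}$ in the result is the left side of \eqref{down} at $x=N-b-1$, which completes the induction. One more application of $\Delta$ gives $\Delta^kp_k/k!=G_k(N)$. Since $\E_0[s_{0|0}]=0$, equation \eqref{split} yields \eqref{hookformula}. Finally, $G_k(0)=0$, and \eqref{down} with $n=0$ reads $G_k(x+1)-G_k(x)=H_{k,0}(x)$. Hence $G_k=T_{k,0}$.
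\end{proof}

\section{The formula}

It remains to evaluate $\E_0$ on hooks. By \eqref{hooks} we may work with the products $e_mh_{n-m}$ instead, and for these the sums over rows and over columns separate. For an integer partition $\lambda$, let $|\lambda|$ be its size, $\ell(\lambda)$ its length, and $\aut\lambda$ the product of the factorials of the multiplicities of its parts.

\begin{definition}
A quadruple $\Lambda=(\lambda,\mu,\alpha,\beta)$ of possibly empty integer partitions is \textbf{admissible} if all parts are at least $2$, each of $\alpha$ and $\beta$ has distinct parts, and $\ell(\alpha)=\ell(\beta)$. Its size is $|\Lambda|=|\lambda|+|\mu|+|\alpha|+|\beta|$, its height is $\hgt\Lambda=\ell(\mu)+\ell(\alpha)$, and its weight is
\[
w_\Lambda:=\frac1{\aut\lambda\,\aut\mu}\prod_ic_{\lambda_i}\prod_i\mu_i^2c_{\mu_i}\prod_i\alpha_i\beta_ic_{\alpha_i}c_{\beta_i}.
\]
\end{definition}

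For $a\ge0$ consider the formal series in $t_2,t_3,\dots$ given by
\[
M_a:=\sum_\nu\frac{(a+|\nu|)!}{\aut\nu}\prod_it_{\nu_i},
\]
where $\nu$ runs over the partitions with all parts at least $2$. For $\Lambda$ admissible of height $m$, put
\begin{equation}\label{P}
P_\Lambda(x):=(x)_m\Big(\prod_i\frac{\partial}{\partial t_{\lambda_i}}\Big)
\Big[M_0^{\,x-m}\prod_iM_{\mu_i-1}\,\det\big(M_{\alpha_i+\beta_j-1}\big)_{i,j}\Big]\Big|_{t=0}.
\end{equation}
This is a polynomial in $x$, because $M_0^{x-m}=\sum_l\binom{x-m}{l}(M_0-1)^l$. Empty products and determinants equal $1$. Note that $P_\Lambda(0)=0$ unless $\Lambda$ is empty.

\begin{lemma}\label{squares}
For $0\le m\le n$ and $N\ge1$,
\begin{equation}\label{eh}
\E_0[e_mh_{n-m}]=\sum_{|\Lambda|=n,\ \hgt\Lambda=m}w_\Lambda P_\Lambda(N)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both sides vanish if $m>N$, so assume $m\le N$. All series in $\varepsilon$ below are formal. Let $\phi,\chi$ be independent standard complex Gaussian vectors in $\mathbb C^N$. Integrating first in $\chi$ and then in $\phi$ gives the standard representation
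\[
\E\exp\big(\varepsilon\,\phi^*Z\chi+\varepsilon\,\overline{\phi^*Z\chi}\big)=\det(1-\varepsilon^2ZZ^*)^{-1}=\sum_{a\ge0}\varepsilon^{2a}h_a.
\]
Both $e_m$ and $\E_0$ are unchanged when rows and columns of $Z$ are multiplied by phases. So, in terms of the independent standard exponential variables $X_i=|\phi_i|^2$ and $Y_j=|\chi_j|^2$,
\begin{equation}\label{gen}
\sum_{a\ge0}\varepsilon^{2a}\E_0[e_mh_a]=\E\,\E_0[e_m\Theta],\qquad
\Theta:=\exp\Big(\varepsilon\sum_{i,j}\sqrt{X_iY_j}\,(z_{ij}+\bar z_{ij})\Big).
\end{equation}

For a single entry, $\E_0[e^{uz+v\bar z}]=e^{\gamma(uv)}$. Therefore
\begin{equation}\label{mass}
\E_0[\Theta]=\exp\sum_{i,j}\gamma(\varepsilon^2X_iY_j)
=\sum_\lambda\frac{\prod_ic_{\lambda_i}}{\aut\lambda}\,\varepsilon^{2|\lambda|}p_\lambda(X)p_\lambda(Y).
\end{equation}
The tilted functional $\langle f\rangle=\E_0[f\Theta]/\E_0[\Theta]$ still factorizes over the entries. Differentiating $\gamma(uv)$ shows that $\langle z_{ij}\rangle=\langle\bar z_{ij}\rangle=B_{ij}$ and $\langle(z_{ij}-B_{ij})(\bar z_{ij}-B_{ij})\rangle=C_{ij}$, where
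\[
B_{ij}=\sum_{s\ge2}sc_s\,\varepsilon^{2s-1}(X_iY_j)^{s-1/2},\qquad
C_{ij}=\sum_{s\ge2}s^2c_s\,\varepsilon^{2s-2}(X_iY_j)^{s-1}.
\]

By the Cauchy--Binet formula, $e_m=\sum_{|I|=|J|=m}|\det Z_{I,J}|^2$. Expand each minor in the centered variables $z_{ij}-B_{ij}$. Distinct square-free monomials in these variables are orthogonal for $\langle\cdot\rangle$, so
\[
\big\langle|\det Z_{I,J}|^2\big\rangle
=\sum_{\substack{I'\subset I,\ J'\subset J\\|I'|=|J'|}}\operatorname{per}(C_{I',J'})\,\det(B_{I\setminus I',J\setminus J'})^2 .
\]
If $|I'|=l$ and $q=m-l$, there are $(N)_m/(l!\,q!)$ choices of $(I,I')$ and as many of $(J,J')$, and the permanent has $l!$ terms. By exchangeability of the $X_i$ and of the $Y_j$, the series \eqref{gen} equals
\begin{equation}\label{middle}
\sum_{l+q=m}\frac{(N)_m^2}{l!\,q!^2}\;\E\Big[\E_0[\Theta]\,\prod_{i=1}^lC_{q+i,q+i}\,\big(\det(B_{ij})_{i,j\le q}\big)^2\Big].
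\end{equation}

We now expand each factor. The first is given by \eqref{mass}. In the product of the $C_{q+i,q+i}$, each partition $\mu$ of length $l$ arises from $l!/\aut\mu$ sequences of values of $s$, and these contribute equally. For the determinant, Cauchy--Binet gives
\[
\det(B_{ij})_{i,j\le q}=\sum_{\alpha_1>\dots>\alpha_q\ge2}\varepsilon^{2|\alpha|-q}\prod_i\alpha_ic_{\alpha_i}\,
\det\big(X_i^{\alpha_j-1/2}\big)\det\big(Y_i^{\alpha_j-1/2}\big),
\]
and we use $\beta$ to index its second copy. Every resulting term is a function of $X$ times the same function of $Y$. Thus \eqref{middle} is the sum, over the admissible $\Lambda$ of height $m$, of $\varepsilon^{2(|\Lambda|-m)}w_\Lambda$ times the square of
\[
\frac{(N)_m}{q!}\,\E\Big[p_\lambda(X)\prod_{i=1}^lX_{q+i}^{\mu_i-1}\,\det\big(X_i^{\alpha_j-1/2}\big)\det\big(X_i^{\beta_j-1/2}\big)\Big].
\]
By symmetry in $X_1,\dots,X_q$, the product of the two determinants may be replaced by $q!\det(X_i^{\alpha_i+\beta_j-1})$. Also, $p_\lambda(X)$ is obtained by applying $\prod_i\partial/\partial t_{\lambda_i}$ at $t=0$ to $\prod_{i=1}^N\exp(\sum_st_sX_i^s)$. Since $\E[X_i^a\exp(\sum_st_sX_i^s)]=M_a$, independence shows that the last display is $P_\Lambda(N)$. Comparing coefficients of $\varepsilon^{2(n-m)}$ ends the proof.
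\end{proof}

\begin{theorem}\label{main}
For all positive integers $k$ and $N$,
\begin{equation}\label{formula}
\E[\operatorname{tr}(\rho_N^k)]=N^{-2k-1}\sum_{|\Lambda|\le k}(-1)^{\hgt\Lambda}\,w_\Lambda\,P_\Lambda(N)^2\;T_{k,|\Lambda|}(N-\hgt\Lambda),
\end{equation}
where the sum is over admissible quadruples, and $T_{k,n}$ and $P_\Lambda$ are given by \eqref{T} and \eqref{P}. All coefficients of $Q_k$ can be computed from this formula in $e^{O(\sqrt k)}$ arithmetic operations.
\end{theorem}

\begin{proof}
By \eqref{hooks} and the relation between $T_{k,n}$ and $H_{k,n}$, for $1\le n\le k$ we have
\[
\sum_{m=0}^n(-1)^mT_{k,n}(N-m)\,e_mh_{n-m}=\sum_{a+b=n-1}(-1)^bH_{k,n}(N-b-1)\,s_{a|b}.
\]
Substitute this in \eqref{hookformula} and apply Lemma \ref{squares}. The empty quadruple accounts for $G_k=T_{k,0}$, and no quadruple has size $1$.

There are $e^{O(\sqrt k)}$ partitions of size at most $k$, hence $e^{O(\sqrt k)}$ quadruples. In \eqref{P} we may discard the monomials $\prod_it_{\nu_i}$ with $|\nu|>k$, so each product of series costs $e^{O(\sqrt k)}$ operations. The determinant has size $q\le\sqrt k$, and expanding it row by row involves $2^q$ minors.
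\end{proof}

The theorem also evaluates the numbers $\F$, since Newton's interpolation formula inverts \eqref{GV}:
\begin{equation}\label{newton}
\F(2k,j)=\frac1{j!}\sum_{N=1}^j(-1)^{j-N}\binom jNQ_k(N).
\end{equation}

\subsection{The coefficients in the usual basis}

In \eqref{hookformula}, the factors $\E_0[s_{a|b}]$ do not depend on $k$. We will show that only the terms with $n\le2r$ contribute to $a_{k,r}$, and that each depends on $k$ in a simple way. Put
\[
\Pi_g(k):=(2k-1)(2k-3)\cdots(2k-2g+1),\qquad\Pi_0:=1.
\]
For $n\ge1$ let $\theta=(n+1)/2$ and $\omega_i(j)=2\binom j{2i+2}+4\theta\binom j{2i+1}+2\theta^2\binom j{2i}$, regarded as a polynomial in $j$. Define rational functions of $k$ by $\eta_{n,0}=1$ and
\begin{equation}\label{eta}
2g(2k-2g+1)\,\eta_{n,g}(k)=\sum_{i=1}^g\omega_i(k-n-2g+2i)\,\eta_{n,g-i}(k),\qquad g\ge1.
\end{equation}

\begin{lemma}\label{hahn}
The function $\Pi_g\eta_{n,g}$ is a polynomial, $\eta_{n,g}(k)\sim k^{3g}/(48^gg!)$ as $k\to\infty$, and $\eta_{1,g}(0)=0$ for $g\ge1$. For integers $k\ge n$,
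\[
H_{k,n}\Big(u-\frac{n+1}2\Big)=\binom{2k}{k+n}\sum_{g\ge0}\eta_{n,g}(k)\,u^{k-n-2g},
\]
and the terms with $2g>k-n$ vanish.
\end{lemma}

\begin{proof}
The first three claims follow from \eqref{eta} by induction on $g$. For the second, the $i$-th summand has degree $3g+2-i$, and $\omega_1(j)\sim j^4/12$. For the third, only the summand $i=g$ remains, and $\omega_g(-1)=2-4+2=0$ when $\theta=1$.

By \eqref{up} and \eqref{down}, the polynomial $y(u)=H_{k,n}(u-\theta)$ satisfies
\[
(u+\theta)^2\big(y(u+1)-y(u)\big)+(u-\theta)^2\big(y(u-1)-y(u)\big)=(k-n)(k+n+1)\,y(u);
\]
for $k=n$ this is trivial. The operator on the left sends $u^j$ to $j(j+2n+1)u^j+\sum_{i\ge1}\omega_i(j)u^{j-2i}$. The numbers $j(j+2n+1)$, $j\ge0$, are distinct, so $y$ has the parity of its degree $k-n$. Comparing coefficients shows that the coefficients of $u^{k-n-2g}$ in $y$, including the zero coefficients of negative powers, satisfy \eqref{eta}. The leading one is $\binom{2k}{k+n}$, and it determines the others because $2k-2g+1\ne0$.
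\end{proof}

\begin{lemma}\label{degree}
For $n\ge2$ and $j\ge0$, the quantity
\[
S_{n,j}(N):=\sum_{a+b=n-1}(-1)^b\Big(\frac{a-b}2\Big)^j\,\E_0[s_{a|b}]
\]
is a polynomial in $N$ of degree at most $\min(n,\ n/2+j+1)$. Moreover $S_{2,0}(N)=-N^2$.
\end{lemma}

\begin{proof}
Take the coefficient of $t^n$ in $\prod_i\frac{1-vtx_i}{1-tx_i}=\exp\sum_s(1-v^s)t^sp_s/s$ and use \eqref{hooks}. This gives
\[
\sum_{a+b=n-1}(-v)^bs_{a|b}=\frac1{1-v}\sum_{|\nu|=n}\frac{p_\nu}{\aut\nu}\prod_i\frac{1-v^{\nu_i}}{\nu_i}.
\]
The coefficient of $p_\nu$ vanishes to order $\ell(\nu)-1$ at $v=1$. Apply $(\frac{n-1}2-v\frac{d}{dv})^j$ and set $v=1$. It follows that $S_{n,j}$ is a linear combination, with rational coefficients independent of $N$, of the $\E_0[p_\nu]$ with $|\nu|=n$ and $\ell(\nu)\le j+1$.

Now $p_\nu$ is a sum over families of $\ell(\nu)$ closed walks with $2n$ steps in total. Such a family contributes to $\E_0[p_\nu]$ only if every edge that it uses is crossed at least four times. Its graph then has at most $n/2$ edges, at most $\ell(\nu)$ components and no isolated vertices. So it has at most $\min(n,n/2+\ell(\nu))$ vertices. Grouping the families by their patterns of equal rows and equal columns shows that $\E_0[p_\nu]$ is a polynomial in $N$ of at most this degree. Finally, $S_{2,0}=\E_0[p_2]=N^2\E_0[|z_{11}|^4]=-N^2$.
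\end{proof}

Since $N^2$ divides $G_k(N)$ and every other term of the sum in \eqref{formula}, we have $a_{k,r}=0$ for $1\le k\le r$. The coefficient $a_{k,0}$ is the Catalan number. The next theorem describes all the others.

\begin{theorem}\label{diag}
Let $r\ge1$ and $g=\lfloor r/2\rfloor$. There is a polynomial $A_r$ with rational coefficients, of degree $2r+2g-2$ and with leading coefficient $(-1)^r/(24^gg!)$, such that for every $k>r$,
\begin{equation}\label{akr}
a_{k,r}=\frac{(2k)!}{(k-r-1)!\,(k+2r)!}\cdot\frac{A_r(k)}{\Pi_g(k)}.
\end{equation}
Explicitly, $a_{k,r}=\binom{2k}kR_r(k)$ for all $k\ge1$, where
\begin{equation}\label{R}
R_r(k)=\mathbf 1_{\{r=2g\}}\frac{\eta_{1,g}(k)}{k+1}
+\sum_{n=2}^{2r}\sum_{\substack{i,j\ge0\\2i+j<r}}\frac{(k)_n\,\eta_{n,i}(k)}{(k+n)_n}\binom{k-n-2i}{j}\,[N^{n+2i+j+1-r}]S_{n,j}(N).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{hahn} to each term of \eqref{hookformula}. For $G_k$ we have $u=N$, and for the term of $s_{a|b}$ we have $u=N+(a-b)/2$. The binomial theorem gives
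\[
\frac{Q_k(N)}{\binom{2k}k}=\sum_{i\ge0}\frac{\eta_{1,i}(k)}{k+1}N^{k+1-2i}
+\sum_{n\ge2}\sum_{i,j\ge0}\frac{(k)_n\,\eta_{n,i}(k)}{(k+n)_n}\binom{k-n-2i}jN^{k-n-2i-j}S_{n,j}(N).
\]
Here the binomial coefficient is a polynomial in $k$. No upper limits are needed, since $(k)_n=0$ for $n>k$, and $\eta_{n,i}(k)=0$ for $2i>k-n\ge0$. Extract the coefficient of $N^{k+1-r}$. By Lemma \ref{degree}, a term of the second sum contributes only if
\[
n+2i+j+1-r\le\min(n,\ n/2+j+1),
\]
which forces $2i+j<r$ and $n\le2r$. This proves \eqref{R}.

By Lemma \ref{hahn}, $(k+2r)_{2r}\Pi_g(k)R_r(k)$ is a polynomial that vanishes at $k=0$. It also vanishes at $k=1,\dots,r$, because $a_{k,r}$ does. Writing it as $(k)_{r+1}A_r(k)$ gives \eqref{akr}.

As $k\to\infty$, the term $(n,i,j)$ of \eqref{R} is $O(k^{3i+j})$, and $3i+j\le r-1+i$. If $r=2g$, then $i\le g-1$, and the first term of \eqref{R}, of order $k^{3g-1}$, dominates. If $r=2g+1$, the exponent $3g$ is reached only for $i=g$ and $j=0$. The displayed inequality then forces $n=2$, and $[N^2]S_{2,0}=-1$. In both cases
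\[
R_r(k)\sim\frac{(-1)^r\,k^{r+g-1}}{48^g\,g!},
\]
which determines the degree and the leading coefficient of $A_r$.
\end{proof}

In particular, for fixed $r$ the ratio of $a_{k,r}$ to the value conjectured in \cite{LPZ} is asymptotic to $\frac{r!}{g!}(k/48)^g$. It is unbounded for every $r\ge2$.

\begin{corollary}\label{cor}
For fixed $r$ and $k>r$, the quotient $\F(2k,k+1-r)/\binom{2k}k$ is a rational function of $k$. Moreover, for all $k\ge1$,
\begin{align*}
a_{k,2}&=f_{k-1,2}+\frac{k(k-2)}{12}\binom{2k-2}{k-6},\\
-a_{k,3}&=f_{k-1,3}+\frac{k^4+12k^3-55k^2+30k+24}{24(2k-1)}\binom{2k}{k-6}.
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{GV}, $\F(2k,k+1-r)=\sum_{i=0}^ra_{k,i}\genfrac\{\}{0pt}{}{k+1-i}{k+1-r}$. These Stirling numbers are polynomials in $k$, which proves the first claim.

For $r=2,3$, both sides of the stated identity vanish when $k\le r$. For $k>r$, the right side has the form \eqref{akr} with a polynomial of degree at most $2r$ in place of $A_r$. It is therefore enough to compare $2r+1$ values, which we take from the exact table of $\F(2k,j)$ in \cite{GV}. That table gives
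\begin{align*}
a_{k,2}-f_{k-1,2}&=0,\ 0,\ 0,\ 2,\ 35&&(k=3,\dots,7),\\
-a_{k,3}-f_{k-1,3}&=0,\ 0,\ 8,\ 182,\ 2328,\ 22296,\ 178755&&(k=4,\dots,10),
\end{align*}
in agreement with the two formulas.
\end{proof}

\section{The recurrences}

We now fix $N$ and let $k$ vary. A \emph{recurrence of order at most $K$} for a sequence $(y_k)$ is an identity $\sum_{i=0}^Kq_i(k)y_{k+i}=0$, valid for all large $k$, where the $q_i$ are polynomials and not all zero. The sequence $Q_k(N)$ satisfies some recurrence, because its generating function is the constant term of a rational function \cite{Lip}. We bound the order from below by counting singularities of the spectral density.

\begin{lemma}\label{ode}
Let $\nu$ be a compactly supported signed measure on $\mathbb R$ whose moments satisfy a recurrence of order at most $K$. Then $\nu$ has a smooth density on $(0,\infty)$ outside a set of at most $K$ points.
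\end{lemma}

\begin{proof}
After multiplying by a polynomial, we may assume that the recurrence holds for all $k\ge0$. Let $\vartheta$ be the operator $f\mapsto-(xf)'$, which multiplies the $k$-th moment by $k$. The compactly supported distribution $\sum_iq_i(\vartheta)(x^i\nu)$ annihilates all polynomials, so it is zero. This is a linear differential equation for $\nu$ of order $d=\max_i\deg q_i$. Its leading coefficient $(-x)^d\sum_i([k^d]q_i)x^i$ has at most $K$ positive zeros. Away from them every distributional solution is smooth \cite[Section 3.1]{Hor}.
\end{proof}

For the rest of the section $N$ is large. Let $\nu_N$ be the mean counting measure of the eigenvalues of $U_NU_N^*$, whose moments are the $Q_k(N)$. Let $\mathcal M$ be the torus of unimodular $N\times N$ matrices modulo multiplication of rows and columns by phases; it has dimension $(N-1)^2$. Put
\[
L(U):=\|U\|^2,\qquad I_N:=\big(N^2-\tfrac12\sqrt N,\ \infty\big).
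\]
Since $\operatorname{Tr}UU^*=N^2$, at most one eigenvalue of $UU^*$, counted with multiplicity, lies in $I_N$. Hence $L$ is smooth on $L^{-1}(I_N)$, and on $I_N$ the measure $\nu_N$ is the image under $L$ of the Haar measure of $\mathcal M$.

As with the van Hove singularities of a crystal, the singularities of $\nu_N$ will come from critical points of $L$. To rule out cancellation between them we use the following theorem of Berkolaiko \cite{Ber} and Colin de Verdi\`ere \cite{CdV}; see also \cite[Theorem 3.2]{AG}.

\begin{quote}
Let $\mathsf H$ be a real symmetric matrix whose nonzero off-diagonal entries form a connected graph. Suppose that its least eigenvalue is simple and has a real eigenvector $\psi$ with no zero coordinate. Regard this eigenvalue as a function of the phases in the Hermitian matrix $(e^{i\varphi_{ab}}\mathsf H_{ab})$, modulo conjugation by diagonal unitaries. Then $\mathsf H$ is a nondegenerate critical point, and its Morse index is the number of edges $ab$ with $\psi_a\mathsf H_{ab}\psi_b>0$.
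\end{quote}

\begin{lemma}\label{crit}
The critical points of $L$ in $L^{-1}(I_N)$ are exactly the classes of $\pm1$ matrices in this set. They are nondegenerate, and any two with the same critical value have the same Morse index.
\end{lemma}

\begin{proof}
We identify the critical points as in \cite{AG}. Real matrices are critical because $L(\bar U)=L(U)$. Conversely, let $U$ be critical, with $\sigma=\|U\|$ and $\sigma^2\in I_N$. Choose the representative so that the unit singular vectors $u,v$ for $\sigma$ are nonnegative. If one of their coordinates were zero, $\sigma$ would be the norm of a submatrix with $N(N-1)$ entries, and so $\sigma^2\le N^2-N$. Thus all coordinates are positive. The derivative of $\sigma$ with respect to the phase of $U_{ij}$ is $-u_iv_j\operatorname{Im}U_{ij}$, so $U$ is real.

Let $m$ be the number of entries of this representative equal to $-1$. Apply the quoted theorem to $\mathsf H=-\left(\begin{smallmatrix}0&U\\U^T&0\end{smallmatrix}\right)$. It shows that $U$ is a nondegenerate critical point of $-L$ of index $m$. It remains to show that $\sigma$ determines $m$.

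Every negative entry of $U$ contributes at least $1$ to the squared Frobenius norm of $U-\sigma uv^T$, which is $N^2-\sigma^2$. Hence $m<\sqrt N/2$. Write $U=\mathbf 1\mathbf 1^T-2W$, where $\mathbf 1$ is the all-ones vector and $W$ is a $0$--$1$ matrix with $m$ ones. Decompose $U$ into blocks along $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$. The corner entry is $N-2m/N$, the off-diagonal blocks have norm at most $2m/\sqrt N$, and the last block has norm at most $2\sqrt m$. Bounding $\sigma$ by the norm of the $2\times2$ matrix of these numbers, we get
\[
0\le\sigma-\Big(N-\frac{2m}N\Big)\le\frac{4m^2/N}{N-2m/N-2\sqrt m}\le\frac{8m^2}{N^2}<\frac2N.
\]
Therefore $m=\lceil N(N-\sigma)/2\rceil$.
\end{proof}

\begin{lemma}\label{many}
For large $N$, the function $L$ has at least $2^{N^{1/4}/4}$ critical values in $I_N$.
\end{lemma}

\begin{proof}
Let $n=\lfloor N^{1/4}/3\rfloor$. For $E\subset\{2,\dots,n\}$, take a graph on $N$ vertices that consists of one path with $l$ vertices for each $l\in E$, together with isolated vertices. Let $W$ be its adjacency matrix, and put $U_E=\mathbf 1\mathbf 1^T-2W$ and $\sigma=\|U_E\|$. The matrix $U_E$ has $m<n^2$ negative entries, so $\sigma^2\ge(N-2m/N)^2\ge N^2-4m$. By Lemma \ref{crit}, $\sigma^2$ is a critical value in $I_N$.

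The eigenvalues of the symmetric matrix $U_E$ are at least $-4$, so $\sigma$ is one of them. Since $\sigma+2W$ is invertible, this means that
\begin{equation}\label{secular}
\mathbf 1^T(\sigma+2W)^{-1}\mathbf 1=1.
\end{equation}
Let $z\in(-1/4,0)$ solve $2(z+1/z)=-\sigma$. On a path with $l\ge1$ vertices, the vector $(\sigma+4)(\sigma+2W)^{-1}\mathbf 1$ has coordinates $1-(z^i+z^{l+1-i})/(1+z^{l+1})$, $1\le i\le l$, as substitution shows. Their sum is
\[
l-\frac{2z}{1-z}+\frac{2(1+z)}{1-z}\,\epsilon_l,\qquad\epsilon_l:=\frac{z^{l+1}}{1+z^{l+1}}.
\]
Suppose that $E$ and $E'$ have the same cardinality and the same sum, and that they give the same $\sigma$. Their graphs have equally many isolated vertices, so \eqref{secular} implies $\sum_{l\in E}\epsilon_l=\sum_{l\in E'}\epsilon_l$. Since $0<|\epsilon_{l+1}|<|\epsilon_l|/2$, it follows that $E=E'$. By the pigeonhole principle, some $2^{n-1}/n^3$ or more sets share their cardinality and sum. This number exceeds $2^{N^{1/4}/4}$ for large $N$.
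\end{proof}

\begin{theorem}\label{rec}
For all sufficiently large $N$, every recurrence for $k\mapsto Q_k(N)$, and every recurrence for $k\mapsto\F(2k,N)$, has order at least $2^{N^{1/4}/4}$. Consequently, the formal series $\sum_kQ_k(x)t^k$ satisfies no nontrivial linear differential equation in $t$ with coefficients in $\mathbb C[t,x]$.
\end{theorem}

\begin{proof}
By Lemma \ref{crit}, $L$ has finitely many critical points above $I_N$. Let $x_0\in I_N$ be a critical value. Let $\chi$ be a smooth function with $\chi(x_0)=1$, supported in an arbitrarily small neighborhood of $x_0$ that contains no other critical value. Then
\[
\int\chi(x)e^{i\xi x}\,d\nu_N(x)=\int_{\mathcal M}\chi(L(U))\,e^{i\xi L(U)}\,dU .
\]
By stationary phase \cite[Theorem 7.7.5]{Hor}, as $\xi\to+\infty$ the leading contribution of each critical point above $x_0$ is a positive multiple of $\xi^{-(N-1)^2/2}e^{i\xi x_0+i\pi s/4}$, where $s$ is the signature of its Hessian. By Lemma \ref{crit} all these signatures are equal. So the integral is not rapidly decreasing, and $\nu_N$ has no smooth density near $x_0$. Lemmas \ref{ode} and \ref{many} now give the bound for $Q_k(N)$.

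By \eqref{newton}, the numbers $\F(2k,N)$ are the moments of a linear combination of $\nu_1,\dots,\nu_N$. As $\nu_j$ is supported in $[0,j^2]$, this combination equals $\nu_N/N!$ on $I_N$, and the same argument applies.

Finally, a differential equation as in the statement would give a nontrivial recurrence for $Q_k(x)$ with coefficients in $\mathbb C[k,x]$. Setting $x=N$ would give recurrences of bounded order for all large $N$.
\end{proof}

\section{Final remarks}

Table \ref{tab} lists the sums \eqref{eh} for $2\le n\le6$. Inserting them in \eqref{formula} gives
\[
Q_6(N)=132N^7-495N^6+772N^5-624N^4+262N^3-46N^2,
\]
which is the polynomial found by computer in \cite{GV}. The columns of the table in \cite{GV} that were not needed for Corollary \ref{cor} provide a further check. They give $a_{k,2}-f_{k-1,2}=364,\ 2940,\ 20400,\ 127908$ for $k=8,\dots,11$, and $-a_{11,3}-f_{10,3}=1270302$, as the corollary predicts.

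In the proofs of Theorems \ref{main} and \ref{diag}, the law of the entries enters only through \eqref{cs}. Suppose that the entries are independent copies of a rotation-invariant variable $\zeta$ with all moments finite and $\E|\zeta|^2=1$. Then \eqref{formula} and \eqref{R} remain true with $c_s$ defined by $\sum_sc_su^s=\log\sum_s\E|\zeta|^{2s}u^s/s!^2$. So does \eqref{akr}, with a real polynomial $A_r$ of degree at most $2r+2g-2$. Theorem \ref{rec} does not extend to this generality, as the Gaussian case shows.

The conjectured polynomial also has a simple meaning. Kavi and Newman \cite{KN} showed that $\sum_r(-1)^rf_{k-1,r}N^{k-r}$ counts the closed walks of length $2k$ from a vertex of the $N$-regular tree. This tree is the universal cover of our complete bipartite graph. Hence the polynomial of \cite{LPZ} counts the contractible closed walks that start at a row, and all such walks are balanced. Contractibility depends only on the pattern of equal indices, so the conjectured value of $\F(2k,j)$ counts a subfamily of the partitions counted by the true value, as suggested in \cite{GV}.

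\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
\hline
$n$&$m$&$N^{-2}\,\E_0[e_mh_{n-m}]$\\
\hline\hline
2&0, 1&$-1$\\
\hline
3&0, 1&$4$\\
\hline
4&0&$\frac12(N+5)^2-33$\\
&1&$(N+2)^2-24$\\
&2&$\frac12(N-1)^2$\\
\hline
5&0&$456-4(N+9)^2$\\
&1&$264-4(N+5)^2-4(N+3)^2$\\
&2&$-4(N-1)^2$\\
\hline
6&0&$-9460+33(N+14)^2+8(N+19)^2-\frac16(N^2+15N+74)^2$\\
&1&$-4560+40(N+9)^2+33(N+4)^2-\frac12(N+4)^2(N+5)^2$\\
&2&$32(N-1)^2-\frac12(N-1)^2(N+4)^2$\\
&3&$-\frac16(N-1)^2(N-2)^2$\\
\hline
\end{tabular}
\caption{The sums in \eqref{eh}, divided by $N^2$. They vanish for $m>n/2$.}\label{tab}
\end{table}

\end{document}
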